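# Greedy equivalence search for dense maximal ancestral graphs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Evans (2024) showed that the adding and deleting phases of a greedy search over equivalence classes of *maximal ancestral graphs* (MAGs) take polynomial time if degree, head size and the number of discriminating paths are all bounded. We allow all three to be unbounded. It suffices to bound the clique number $\omega$ and the *breadth* $\kappa$, a quantity that is less than the head size and at most half the degree. The two phases then take time $n^{O(\kappa\omega^2)}$ on $n$ variables. If only the degree $d$ is bounded, they take time $2^{O(d^2)}n^{O(1)}$. Both exponents are optimal up to constant factors for a search that scores every neighbouring class. We also compute, in polynomial time, a starting graph from which the search is consistent under faithfulness. Meek's conjecture is not assumed.

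## 1 Introduction

When some common causes are unmeasured, the conditional independences of a causal system can be described by a MAG (Richardson and Spirtes, 2002). Independences identify this graph only up to Markov equivalence. It is therefore natural to search over equivalence classes, adding or deleting one adjacency at a time and keeping the class with the best score.

Hu and Evans (2024) do this with a score built from entropies. Their Proposition 5.2 shows that the adding and deleting phases of their algorithm, GESMAG, are polynomial under three simultaneous restrictions. The degree controls the new unshielded triples, the number of discriminating paths controls the branching during orientation, and the head size controls the cost of scoring.

We replace these by bounds on clique number and breadth (Definition 2.1). Our assumptions hold whenever any one of the following is bounded:

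- the degree;
- the number of arrowheads at each vertex;
- the head size together with the clique number.

The main step is Proposition 3.3. After a move there may be very many discriminating paths to orient. However, apart from marks on edges at the two vertices involved, the paths that need a fresh decision *and* receive a collider all end in two cliques. This determines the largest number of neighbouring classes up to a constant in the exponent. Theorem 5.5 collects the consequences for the search.

### 1.1 Past work on the complexity of learning maximal ancestral graphs

For DAGs, Chickering (2002) describes the neighbours of a class by local operators, and Chickering and Meek (2015) obtain polynomially many score evaluations for sparse graphs. Claassen and Bucur (2022) introduced greedy search over classes of MAGs. GESMAG prunes its moves using the MAG version of Meek's conjecture. We keep its idea of branching inside the orientation rules, but list the nested neighbours without that conjecture.

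Among constraint-based methods, FCI+ uses $O(n^{2d+4})$ tests (Claassen et al., 2013). The bound for L-MARVEL is exponential in the size of a district together with its parents (Akbari et al., 2021). Both allow selection bias, which we do not, but neither bound is polynomial on our class. For DAGs, Franquesa Monés et al. (2026) need only a bound on the undirected cliques of the essential graph. Our starting graph combines their method of growing an ancestral set, which goes back to Shiragur et al. (2024), with the hierarchy of separators from FCI+.

Section 2 gives definitions and the results we quote. Section 3 lists and counts neighbouring classes, Section 4 gives a score whose cost does not depend on head size, and Section 5 assembles the algorithm.

## 2 Preliminary

Graphs have vertex set $V$, with $|V|=n$, and directed or bidirected edges. We write $\mathrm{pa},\mathrm{sib},\mathrm{an},\mathrm{de}$ for parents, siblings, ancestors and descendants; a vertex is its own ancestor and descendant. Put $\mathrm{in}(v)=\mathrm{pa}(v)\cup\mathrm{sib}(v)$. The subgraph induced by $A$ is $G_A$, and $G-v=G_{V\setminus\{v\}}$. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$.

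### 2.1 Separation and MAGs

A path is *m-connecting* given $Z$ if its noncolliders are outside $Z$ and its colliders are in $\mathrm{an}(Z)$. If no such path joins $a$ and $b$, then $Z$ *separates* them, written $a\perp_m b\mid Z$. Every vertex on a path or walk is an ancestor of an endpoint or of a collider.

A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its siblings. It is a MAG if also every nonadjacent pair can be separated. Let $\mathcal I(G)$ be its set of separations. Two MAGs are *equivalent* if these sets are equal, and *nested* if one contains the other. We call $G$ an *I-map* of a distribution $P$ if every separation is an independence of $P$, and $P$ *faithful* to $G$ if the converse also holds.

The *augmented graph* of $G$ joins two vertices if there is a path between them whose inner vertices are all colliders. Such a path is *inducing* if its inner vertices are ancestors of its endpoints.

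**(F1)** (Richardson and Spirtes, 2002.) We have $a\perp_m b\mid Z$ if and only if $Z$ separates $a$ and $b$ in the augmented graph of $G_{\mathrm{an}(\{a,b\}\cup Z)}$. An ancestral graph is a MAG if and only if no inducing path joins nonadjacent vertices.

In particular, induced subgraphs of MAGs are MAGs.

### 2.2 Markov equivalence

A *test path* is a path $\langle x,q_1,\dots,q_m,b,c\rangle$ with $x,c$ nonadjacent, on which each $q_t$ is a collider and a parent of $c$. It is an *unshielded triple* if $m=0$ and a *discriminating path* otherwise. Its *status* records whether $b$ is a collider. For $m\ge1$, ancestrality shows that $b$ is a noncollider exactly when $b\to c$.

**(F2)** (Ali et al., 2009.) In a MAG, a set separating the endpoints of a test path contains $b$ if and only if $b$ is a noncollider.

**(F3)** (Spirtes and Richardson, 1997.) Two MAGs are equivalent if and only if they have the same skeleton and every path that is a test path in both has the same status in both.

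**(F4)** (Sadeghi and Lauritzen, 2014, Theorems 1 and 3.) For MAGs $G,H$, we have $\mathcal I(H)\subseteq\mathcal I(G)$ if and only if every pair $u,v$ nonadjacent in $H$ is separated in $G$ by $\mathrm{an}_H(\{u,v\})\setminus\{u,v\}$. Hence nesting and equivalence can be tested in polynomial time.

To recover the class of a MAG $H$, start from its skeleton with a circle for every edge mark and use the following rules, where $*$ denotes any mark.

- R0 orients the unshielded colliders.
- R1 orients $b\to c$ if the mark at $b$ is a circle and $a\,{*\!\!\to}\,b$ for some $a\ne c$ nonadjacent to $c$.
- R2 and R3 only turn circles into arrowheads, and need no information about $H$.
- R4 is *called* on a path that is discriminating according to the marks already placed, when the edge between $b$ and $c$ has a circle at $b$. It orients $q_m\leftrightarrow b\leftrightarrow c$ or $b\to c$, according to the status in $H$.

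**(F5)** (Zhang, 2008; see Hu and Evans, 2024, Lemma 3.1.) Apply R0, then R1–R4 in any order until none applies. Every mark placed is a mark of $H$, and a MAG equivalent to $H$ can be obtained from the result in polynomial time.

These rules place a tail only together with an arrowhead at the other end.

### 2.3 Clique number and breadth

The *clique number* of a MAG is that of its skeleton. Let $\mathrm{ceil}(W)$ be the set of vertices of $W$ with no proper ancestor in $W$.

**Definition 2.1.** The *breadth* of a MAG is
$$\max_{v\in V}\ \min\{\,|\mathrm{pa}(v)|,\ |\mathrm{ceil}(\mathrm{sib}(v))|\,\}.$$

A MAG of maximal degree $d$ has breadth at most $d/2$ and clique number at most $d+1$. If every vertex has at most $k$ arrowheads, the two are at most $k/2$ and $k+1$.

A *head* is a set $W$ with no ancestral relation between distinct members that is connected by bidirected paths in $G_{\mathrm{an}(W)}$. Since $\{v\}\cup\mathrm{ceil}(\mathrm{sib}(v))$ is a head, head size at most $h$ implies breadth at most $h-1$.

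**Example 2.1.** Take $i\to j\to c$, and $j\leftrightarrow b\leftrightarrow c$ for each of $n-3$ further vertices $b$. This MAG has breadth 1 and clique number 3. It has degree $n-1$, a head of size $n-2$, and $n-3$ discriminating paths. Every DAG and every bidirected graph has breadth 0, so our class also contains graphs with $\Omega(n^2)$ edges.

Throughout, $\kappa\ge1$ and $\omega\ge2$ are upper bounds on breadth and clique number.

## 3 Moving between Markov equivalence classes

### 3.1 Neighbours and variants

**Definition 3.1.** A MAG $H$ is a *neighbour* of a MAG $G$ if they are nested and their skeletons differ in one adjacency. It is an *$\{i,j\}$-variant* of $G$ if $H-i$ is equivalent to $G-i$ and $H-j$ is equivalent to $G-j$.

The skeleton of a variant can differ from that of $G$ only at $\{i,j\}$.

**Lemma 3.1.** A neighbour that differs from $G$ in the adjacency $\{i,j\}$ is an $\{i,j\}$-variant.

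*Proof.* The MAGs $G-i$ and $H-i$ have the same skeleton. A test path common to both is also a test path in $G$ and in $H$. By nesting, one set separates its endpoints in both $G$ and $H$, so by (F2) its status is the same. Now apply (F3). The argument for $j$ is identical. ∎

Changing the marks on the edge between $i$ and $j$, in any MAG equivalent to $G$, also gives a variant whenever the result is a MAG. So variants include turning moves as well.

### 3.2 When R4 needs a branch

Fix an $\{i,j\}$-variant $H$, and orient its skeleton as in (F5). A test path of $H$ that misses $i$ is a test path of $H-i$. By (F2), its status can be read from any separator of its endpoints in $G-i$. The same holds for $j$.

We therefore say that a call of R4 is *forced* if its path misses $i$ or $j$, and *free* otherwise. We make a free call only when R0 has been applied and none of R1–R3 or a forced call is available. At such a moment the partially oriented graph is *saturated*.

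**Lemma 3.2.** Let $\mathcal P$ be saturated. Let $y_0,\dots,y_r$, with $r\ge1$, be a walk avoiding $i$, and let $c\notin\{i,y_0\}$. Suppose that:

1. $y_r$ is adjacent to $c$, but $y_0$ is not;
2. the first edge has an arrowhead at $y_1$ in $\mathcal P$;
3. $y_1,\dots,y_{r-1}$ are colliders on the walk in $\mathcal P$, and parents of $c$ in $H$.

Then the mark at $y_r$ on its edge to $c$ is not a circle in $\mathcal P$.

*Proof.* Use induction on $r$. For $r=1$, a circle would allow R1.

Let $r>1$. By condition 1 and condition 3, $y_0$ occurs only once. If another vertex repeats, cutting out the loop gives a shorter walk with the same properties and endpoints. So assume that the walk is a path.

Applying the induction hypothesis to initial segments shows that the marks at $y_1,\dots,y_{r-1}$ towards $c$ are not circles. They agree with $H$, so they are tails, and $y_t\to c$ in $\mathcal P$ for $1\le t<r$. Thus $\langle y_0,\dots,y_r,c\rangle$ is discriminating in $\mathcal P$ and misses $i$. A circle at $y_r$ would allow a forced call. ∎

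**Proposition 3.3.** Consider the free calls on paths in which $j$ is one of $q_1,\dots,q_m$ and $i$ comes before $j$. The last vertices of those paths whose status is "collider" form a clique of children of $j$.

*Proof.* They are children of $j$ by definition. Suppose that two such calls, first on $\pi$ and later on $\pi'$, end in $b,c$ and $b',c'$, with $c,c'$ distinct and nonadjacent. Let $\mathcal P,\mathcal P'$ be the saturated graphs just before the calls. In $H$, the part of $\pi$ from $j$ onwards is
$$j=p_0\leftrightarrow p_1\leftrightarrow\cdots\leftrightarrow p_l=b\leftrightarrow p_{l+1}=c .$$
It avoids $i$. It also avoids $c'$, because $p_0,\dots,p_l$ are adjacent to $c$. Note that $c'\neq i$.

We first show that, in $H$, every $p_s$ adjacent to $c'$ is a parent of $c'$. Otherwise take the largest $s$ with $c'\,{*\!\!\to}\,p_s$. If $s=l$, then $(c',b,c)$ is an unshielded collider, and R0 has already removed the circle at $b$. So $s<l$. Let $r>s$ be least such that $p_r$ is not adjacent to $c'$. By the choice of $s$, the vertices $p_{s+1},\dots,p_{r-1}$ are parents of $c'$.

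If $r=l+1$, then $c'\,{*\!\!\to}\,p_s\leftrightarrow\cdots\leftrightarrow p_l\leftrightarrow c$ is inducing, since $p_s$ is a parent of $c$. This contradicts maximality.

If $r\le l$, then $p_s,\dots,p_{r-1}$ are already colliders of $\pi$ in $\mathcal P$. Lemma 3.2, for the walk $p_r,\dots,p_s$ and the vertex $c'$, shows that $c'\,{*\!\!\to}\,p_s$ in $\mathcal P$. Apply it again, to the walk $c',p_s,\dots,p_l$ and the vertex $c$. It shows that the mark at $b$ is not a circle, contradicting the call on $\pi$. This proves the claim.

Now let $r\ge1$ be least such that $p_r$ is not adjacent to $c'$. By the claim, $p_0,\dots,p_{r-1}$ are parents of $c'$. The call on $\pi$ has made every displayed edge bidirected in $\mathcal P'$. Follow $p_r,\dots,p_0$, and then follow $\pi'$ from $j$ to $b'$. This walk and the vertex $c'$ satisfy Lemma 3.2 in $\mathcal P'$. Hence the mark at $b'$ is not a circle, contradicting the call on $\pi'$. ∎

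### 3.3 Listing parent sets

The *pattern* of a MAG is its skeleton together with its unshielded colliders. The clique argument below is in the spirit of Chickering's (2002) operators.

**Lemma 3.4.** Given the pattern of a MAG with clique number at most $\omega$, we can compute in time $n^{O(\kappa\omega)}$:

1. for each vertex $s$, a list of at most $n^\omega$ sets that includes $\mathrm{in}(s)$;
2. a list $\mathcal D$ that includes $\mathrm{de}(S)$ for every $S$ with $|S|\le\kappa$.

*Proof.* The pattern shows the members of $\mathrm{in}(s)$ that lie in an unshielded collider at $s$. The remaining members are pairwise adjacent and adjacent to $s$, so there are fewer than $\omega$ of them. Trying all possibilities gives the first list.

The set $\mathrm{in}(s)$ determines the children of $s$. The proper descendants of $s$ are exactly the vertices reached by walks that start with an edge to a child, and whose consecutive triples are all unshielded noncolliders. Indeed, such a walk is directed. Conversely, the triples of a shortest directed path are unshielded, by ancestrality.

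Thus the pattern and $\mathrm{in}(s)$ determine $\mathrm{de}(s)$, by a search over ordered edges. Take unions over at most $\kappa$ choices of a vertex and a candidate for it. ∎

Every sibling of $c$ is a descendant of $\mathrm{ceil}(\mathrm{sib}(c))$, and no parent is. Therefore
$$\mathrm{pa}(c)=\mathrm{in}(c)\setminus\mathrm{de}\big(\mathrm{ceil}(\mathrm{sib}(c))\big).\tag{1}$$
These descendants may be computed after deleting $c$, since no sibling of $c$ is an ancestor of $c$.

### 3.4 Algorithm for adding and deleting adjacencies

A *guess* specifies whether $i,j$ are adjacent, the sets $\mathrm{in}(i)$ and $\mathrm{in}(j)$, a set $X\supseteq\{i,j\}$ of size at most $2\omega$, and $\mathrm{pa}(c)$ for every $c\in X$.

> **Algorithm `Orient`.** *Input:* a MAG $G$, vertices $i,j$ and a guess.
>
> 1. Form the skeleton and apply R0. Read the status of a triple that misses $i$ or $j$ from $G$. For any other triple $(x,b,c)$, use $\mathrm{in}(b)$ if $b\in\{i,j\}$. If instead $\{x,c\}=\{i,j\}$, make $b$ a collider exactly when $b\notin\mathrm{pa}(i)\cup\mathrm{pa}(j)$.
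> 2. Apply R1–R3 and forced calls until the graph is saturated.
> 3. If a free call is available, with path ending in $b,c$, answer it as follows and return to step 2. Use $\mathrm{in}(b)$ if $b\in\{i,j\}$. Otherwise use $\mathrm{pa}(c)$ if $c\in X$. Otherwise answer "noncollider".
> 4. Form a representative as in (F5). Return it if it is a MAG and an $\{i,j\}$-variant of $G$.

Ties are broken deterministically, and a guess is discarded if a step fails. Each application of a rule removes a circle. A discriminating path ending in $b,c$, avoiding a given vertex if required, is found by searching from $b$ through colliders that are parents of $c$. So `Orient` takes polynomial time.

**Theorem 3.5.** Given any MAG $G$ and vertices $i,j$, we can list $\{i,j\}$-variants of $G$ that include, up to equivalence:

1. all those of breadth at most $\kappa$ and clique number at most $\omega$, in time $n^{O(\kappa\omega^2)}$;
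2. all those of degree at most $d$ and clique number at most $\omega$, in time $4^{d(\omega+2)}n^{O(1)}$.

*Proof.* Let $H$ be such a variant. Follow the schedule of `Orient`, answering every question from $H$. Let $X$ consist of $i$, $j$ and the last vertices $c$ of the free calls that are answered "collider" and have $b,c\notin\{i,j\}$.

On the path of such a call, the later of $i,j$ is one of the $q_t$. By Proposition 3.3, used also with $i,j$ exchanged, $X\setminus\{i,j\}$ is covered by a clique of children of $i$ and a clique of children of $j$. Each has at most $\omega-1$ vertices, so $|X|\le2\omega$.

Read the rest of the guess from $H$. By induction on the calls, `Orient` gives the true answer each time. By (F5) it returns a MAG equivalent to $H$. It remains to enumerate a family of guesses containing this one.

For part 2, there are two skeletons. There are at most $4^d$ choices for $(\mathrm{in}(i),\mathrm{in}(j))$, at most $4^d$ for $X$, and at most $2^{2\omega d}$ for the parent sets.

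For part 1, the patterns of $H-i$ and $H-j$ are known from $G$. Lemma 3.4 for $H-j$ lists $\mathrm{in}(i)\setminus\{j\}$, and we try each candidate with and without $j$. Either $|\mathrm{pa}(i)|\le\kappa$, or $\mathrm{pa}(i)$ is given by (1) and the list $\mathcal D$ for $H-i$. Treat $j$ in the same way.

These choices determine the pattern of $H$, through step 1. Lemma 3.4 for $H$, together with (1) and the sets of size at most $\kappa$, then gives $n^{O(\kappa\omega)}$ candidates for each remaining $\mathrm{pa}(c)$. Choosing $X$ and its at most $2\omega$ parent sets gives $n^{O(\kappa\omega^2)}$ guesses. ∎

### 3.5 Lower bounds

**Proposition 3.6.** The number of classes of neighbours obtained from one MAG by adding one given adjacency can be at least:

1. $2^{r(d-r-1)}$, all of degree at most $d$ and clique number at most $r+2$, whenever $1\le r\le d-2$;
2. $\ell^{\kappa r^2}$, all of breadth at most $\kappa$ and clique number at most $2r+3$, on $n=\kappa r(r\ell+1)+r+2$ vertices, whenever $\kappa\ge2$ and $r,\ell\ge1$.

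*Proof.* Take a MAG $M$ on a set $B$, an ordered set $C$ of $r$ new vertices, and an ancestral set $A_c$ of $M$ for each $c\in C$. Form $H$ by adding two more vertices $i,j$ and the following edges:

- $i\to j$, and $j\leftrightarrow b$, $j\to c$ for all $b\in B$, $c\in C$;
- $b\to c$ if $b\in A_c$, and $b\leftrightarrow c$ otherwise;
- $c\to c'$ if $A_c\subsetneq A_{c'}$, or if the sets are equal and $c<c'$;
- $c\leftrightarrow c'$ if neither of $A_c,A_{c'}$ contains the other.

The set $B$ is ancestral in $H$, the directed edges within $C$ form a partial order, and $\mathrm{an}(c)\cap B=A_c$. So $H$ is ancestral. Nonadjacent pairs in $B$ are separated as in $M$. Every other nonadjacent pair has the form $\{i,v\}$. On an inducing path between these, the vertex next to $v$ could be an ancestor of neither $v$ nor $i$. So $H$ is a MAG.

Delete $i\to j$, which preserves all separations. Now $i$ is isolated. Each vertex of $C\cup\{j\}$ is adjacent to every other vertex except $i$, and is a collider between any two vertices of $B$. Hence the resulting graph is a MAG whose class depends only on the class of $M$. On the other hand, $\langle i,j,b,c\rangle$ is discriminating in $H$, and its status tells whether $b\in A_c$. So different tuples $(A_c)$, taken in equivalent graphs $M$, give inequivalent neighbours of one MAG.

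For part 1, let $M$ have $d-r-1$ vertices and no edges. Every tuple of subsets is then allowed.

For part 2, let $M$ be a disjoint union of $\kappa$ chains, each of $r$ blocks. Block $t$ consists of a vertex $s_t$ and a complete $r$-partite bidirected graph $\Gamma_t$ with parts of size $\ell$. Choose a set $K_t$ with one vertex in each part. Join $s_t$ to $K_t$ by bidirected edges. Make $s_t$ a parent of $\Gamma_t\setminus K_t$ and of all of block $t+1$, if there is one.

This graph is ancestral. Only the $s_t$ have children and no two of them are siblings, so an inducing path has at most one inner vertex. Ancestrality rules out exactly one, so $M$ is a MAG.

Only marks at the $s_t$ depend on the choices, and we claim that every test path with $b=s_t$ has status "noncollider". For $m=0$, this holds because $\mathrm{in}(s_t)$ is a clique. For $m\ge1$, the vertex $q_m$ has a child and receives an arrowhead from $s_t$, so it is the child $s_{t+1}$ of $s_t$. By (F3), all $\ell^{\kappa r^2}$ choices give equivalent MAGs.

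Write $C=\{c_1,\dots,c_r\}$. Let $A_{c_t}$ consist, in every chain, of $K_t$ and the blocks before $t$. These sets are ancestral and increasing, and they determine the choices. The ceiling of $\mathrm{sib}(c_t)$ consists of the $\kappa$ vertices $s_t$, and every vertex outside $C$ has at most two parents. Finally, $M$ has clique number at most $r+2$, so $H$ has clique number at most $2r+3$. ∎

**Example 3.1.** Neither of our two restrictions can be omitted, even when there are no discriminating paths. Let $B=V\setminus\{i,j\}$.

First let $G$ be complete. For each $S\subseteq B$, take a complete DAG ordered as $S,i,j,B\setminus S$ and delete $i\to j$. This gives $2^{n-2}$ inequivalent neighbours with head size 1. None has a discriminating path, because no child of $i$ or $j$ is a parent of the other.

Next let $G$ have the edges $i\to j$ and $i\leftarrow b\to j$ for $b\in B$. Delete $i\to j$, and use $i\leftrightarrow b\leftrightarrow j$ instead for the vertices $b$ in an arbitrary subset of $B$. The separations of $G$ all lie within $B$ and are preserved. So we get $2^{n-2}$ inequivalent neighbours. They have no triangles, and hence no discriminating paths.

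This settles every combination of bounds on degree, head size, clique number and number of discriminating paths. The neighbourhoods have polynomial size exactly when the bounded quantities include the degree, or include both head size and clique number.

## 4 Scoring criteria

The score of Hu and Evans (2024) has a term for each head. As they observe, a pairwise Markov property avoids this under further axioms. We use a version of that property (Sadeghi and Lauritzen, 2014; see also Kang and Tian, 2009) that conditions on Markov blankets. It needs only *composition*: if two sets are each independent of a third given $Z$, then so is their union. Gaussian distributions and distributions faithful to a MAG satisfy this axiom.

Fix a topological order of $G$. If $v$ is the last vertex of an ancestral set $A$, let $\mathrm{mb}(v,A)$ be the set of vertices joined to $v$ in the augmented graph of $G_A$. Richardson (2003, Theorem 2) shows that $G$ is an I-map if and only if, for all such $v$ and $A$, the variable $v$ is independent of the rest of $A$ given $\mathrm{mb}(v,A)$.

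**Lemma 4.1.** If $P$ satisfies composition, then $G$ is an I-map of $P$ if and only if
$$v\perp\!\!\!\perp u\mid \mathrm{mb}(v,\mathrm{an}(\{u,v\}))\quad\text{for all nonadjacent }u<v.\tag{2}$$

*Proof.* These statements are separations, by (F1). For the converse, we show by induction on the ancestral set $A$ that $G_A$ is an I-map of the margin on $A$.

Let $v$ be last in $A$ and put $M=\mathrm{mb}(v,A)$. By Richardson's theorem, induction and composition, it suffices to prove $v\perp\!\!\!\perp u\mid M$ for each $u\in A\setminus(M\cup\{v\})$. If $\mathrm{an}(M\cup\{u,v\})\ne A$, this holds by induction. If $A=\mathrm{an}(\{u,v\})$, it is (2).

Otherwise some $w\in M$ has no child in $A$. A collider path from $v$ to $w$ can be extended by any collider path from $w$. So in the augmented graph of $G_A$, the vertex $w$ is joined only to members of $M\cup\{v\}$. Thus $M\setminus\{w\}$ separates $u$ from $v$, and also $u$ from $w$. These statements lie in the ancestral sets $A\setminus\{w\}$ and $A\setminus\{v\}$, so they hold in $P$. Composition and weak union give the result. ∎

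Let $U_{v,M}$ be the set of vertices $u$ whose conditioning set in (2) is $M$. For a sample of size $N$, define
$$S(G)=2N\sum_{v}\sum_{M:\,U_{v,M}\ne\emptyset}\hat I(v;U_{v,M}\mid M)+e(G)\log N.$$
Here $e(G)$ is the number of edges, and each conditional mutual information is estimated from four entropies. Smaller scores are better. For Gaussian DAGs with plug-in estimates, $S$ is the BIC up to an additive constant. For every MAG it needs $O(n^2)$ entropies and polynomial time.

We assume that $\hat I$ converges in probability to the true value, and that $N\hat I=O_p(1)$ when that value is zero. The consistency proof of Hu and Evans uses the same two properties.

**Proposition 4.2.** Suppose that $P$ satisfies composition. With probability tending to one, $S$ prefers every I-map to every other MAG, and among I-maps it prefers fewer edges. If $P$ is faithful to $G$, then on this event every MAG equivalent to $G$ scores strictly better than every MAG that is not.

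*Proof.* By Lemma 4.1, the first term of $S$ is $O_p(1)$ for an I-map and grows linearly in $N$ otherwise. There are finitely many graphs and orders, so the first statement follows. Under faithfulness, the skeleton of an I-map contains that of $G$. If the skeletons are equal, then the graphs are equivalent by (F2) and (F3). ∎

## 5 Greedy learning algorithm

> **Algorithm `Greedy`.** *Input:* data and a starting MAG $G$.
>
> 1. *Adding phase.* Apply Theorem 3.5 to every nonadjacent pair, and use (F4) to keep the neighbours of $G$. If the best of them improves the score, replace $G$ by it and repeat.
> 2. *Deleting phase.* Do the same with adjacent pairs, and return $G$.

### 5.1 A consistent starting graph

We use the score to decide single independences, accepting $a\perp_m b\mid Z$ when $2N\hat I(a;b\mid Z)<\log N$. This happens exactly when deleting $a\to b$ improves the score of a complete DAG whose order begins $Z,a,b$. Under faithfulness, all these decisions are correct with probability tending to one.

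The following lemmas concern a fixed MAG $G$. The first collects standard facts; compare Claassen et al. (2013, Lemma 2).

**Lemma 5.1.**

1. If $\mathrm{pa}(x)\subseteq Z$, $y\notin Z$, and $Z\cup\{y\}$ avoids $\mathrm{de}(\{x\}\cup\mathrm{sib}(x))$, then $x\perp_m y\mid Z$.
2. If $Z$ separates $a,b$ and no single vertex can be dropped from it, then $Z\subseteq\mathrm{an}(\{a,b\})$.
3. If $Z$ separates $a,b$, then the set $O(a,b,Z)$ of vertices $w\notin Z\cup\{a,b\}$ for which $Z\cup\{w\}$ does not separate them is closed under descendants.

*Proof.* For part 1, $\mathrm{an}(Z\cup\{x,y\})$ contains no child or sibling of $x$. In its augmented graph, $x$ is therefore joined only to its parents.

For part 2, suppose otherwise, and let $z$ be topologically last in $Z\setminus\mathrm{an}(\{a,b\})$. The augmented graph for $Z\setminus\{z\}$ is a subgraph of that for $Z$ and omits $z$. So $z$ can be dropped.

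For part 3, (F1) shows that a vertex $w\in O(a,b,Z)$ is not in $\mathrm{an}(Z\cup\{a,b\})$. A proper descendant $y$ of $w$ is then outside $\mathrm{an}(Z\cup\{a,b,w\})$. A path that connects given $Z\cup\{w\}$ therefore avoids $y$, and it connects given $Z\cup\{y\}$. ∎

The next lemma is a form of Lemma 7 of Claassen et al. (2013) that requires only the parents of $u$ and $v$, rather than all their adjacent ancestors. It is proved in the Appendix.

**Lemma 5.2.** Let $u,v$ be nonadjacent, with neither an ancestor of the other. Suppose that
$$\{u,v\}\cup\mathrm{pa}(u)\cup\mathrm{pa}(v)\subseteq Y\subseteq\mathrm{an}(\{u,v\}),$$
and that every other nonadjacent pair in $Y$ is separated by a subset of $Y$. Then $Y\setminus\{u,v\}$ separates $u,v$.

To *record* a pair $a,b$, we drop single vertices from an accepted separator for as long as possible, and store the result as $\mathrm{Sep}(a,b)$. Let $\mathrm{cl}(Y)$ be the smallest superset of $Y$ that contains $\mathrm{Sep}(a,b)$ whenever it contains a recorded pair $a,b$. With correct decisions, $\mathrm{cl}(Y)\subseteq\mathrm{an}(Y)$.

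> **Algorithm `Start`.** Put $A=\emptyset$. While $A\ne V$, do the following.
>
> 1. Read the pattern on $A$ from the recorded separators, and compute its list $\mathcal D$ by Lemma 3.4.
> 2. For each $x\notin A$, form a new list $\Lambda(x)$. Include all subsets of $V\setminus\{x\}$ of size at most $\kappa$. Also, for each $D\in\mathcal D$ and $Q\subseteq V\setminus(A\cup\{x\})$ with $|Q|<\omega$, put $Z=Q\cup(A\setminus D)$ and include $\{z\in Z: x\not\perp_m z\mid Z\setminus\{z\}\}$. Vertices in $A$ keep their lists.
> 3. For each unrecorded pair $u,v$ and all $R\in\Lambda(u)$, $R'\in\Lambda(v)$, try the separator $\mathrm{cl}(\{u,v\}\cup R\cup R')\setminus\{u,v\}$. Record the pair on success. Repeat until nothing changes.
> 4. Put $W=V\setminus A$. Go through the recorded pairs $a,b$. If both are still in $W$, remove $O(a,b,\mathrm{Sep}(a,b))$ from $W$. Then add $W$ to $A$.
>
> Orient the graph of unrecorded pairs using (F2) and (F5). Return the result if it is a MAG, and the empty graph otherwise.

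**Proposition 5.3.** `Start` takes time $n^{O(\kappa\omega)}$. If its decisions are correct for a MAG $G$ of breadth at most $\kappa$ and clique number at most $\omega$, it returns a MAG equivalent to $G$.

*Proof.* Each removal in step 4 keeps $a$ and $b$, so $W$ is nonempty and there are at most $n$ rounds. The lists have size $n^{O(\kappa\omega)}$, and step 3 repeats at most $n^2$ times. This gives the time bound.

We show that three properties are preserved by each round: $A$ is ancestral, its nonadjacent pairs are recorded, and $\mathrm{pa}(x)\in\Lambda(x)$ for all $x\in A$. Below, $A$ denotes the set at the start of the round.

*(a) If $x\notin A$ and $|\mathrm{pa}(x)\setminus A|<\omega$, then $\mathrm{pa}(x)\in\Lambda(x)$.* This is clear if $|\mathrm{pa}(x)|\le\kappa$. Otherwise $|\mathrm{ceil}(\mathrm{sib}(x))|\le\kappa$. Since $A$ is ancestral, $D=A\cap\mathrm{de}(\mathrm{sib}(x))$ is the set of descendants in $G_A$ of $A\cap\mathrm{ceil}(\mathrm{sib}(x))$. So $D\in\mathcal D$. With $Q=\mathrm{pa}(x)\setminus A$, the set $Z$ contains $\mathrm{pa}(x)$ and avoids $\mathrm{de}(\{x\}\cup\mathrm{sib}(x))$. By Lemma 5.1(1), step 2 extracts exactly $\mathrm{pa}(x)$.

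*(b) If $B$ is ancestral and $\mathrm{pa}(x)\in\Lambda(x)$ throughout $B$, then after step 3 all nonadjacent pairs in $B$ are recorded.* Otherwise choose an unrecorded nonadjacent pair $u,v\in B$ with $\mathrm{an}(\{u,v\})$ minimal. Let $Y$ be the closure obtained from their true parent sets. If one of $u,v$ is an ancestor of the other, then $Y\setminus\{u,v\}$ separates them by Lemma 5.1(1). If not, every other pair in $Y$ has strictly fewer ancestors. The nonadjacent ones are therefore recorded, with separators in $Y$, and Lemma 5.2 applies. In both cases the pair would have been recorded.

*(c) For every $x$ in the final set $W$, the set $\mathrm{pa}(x)\setminus A$ is a clique.* By Lemma 5.1(3), $A\cup W$ is ancestral. Use induction along a topological order. A clique of parents has fewer than $\omega$ vertices, so (a) and (b) apply to $B=\mathrm{an}(x)\setminus\{x\}$. If $a,b\in\mathrm{pa}(x)\setminus A$ were nonadjacent, they would thus be recorded. They stay in $W$ throughout step 4, and the path $a\to x\leftarrow b$ puts $x$ in $O(a,b,\mathrm{Sep}(a,b))$. So $x$ would have been removed.

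By (c), (a) and (b), the three properties hold for $A\cup W$. At termination we have the skeleton and a separator for every nonadjacent pair, so (F2) and (F5) apply. ∎

### 5.2 Bounding the complexity

We count the estimation of one entropy as one step.

**Lemma 5.4.** `Greedy` applies Theorem 3.5 at most $O(n^4)$ times.

*Proof.* In each phase the number of edges changes monotonically, so there are $O(n^2)$ moves. Each move examines $O(n^2)$ pairs. ∎

**Theorem 5.5.**

1. For any data and starting MAG, `Greedy` runs in time $n^{O(\kappa\omega^2)}$. Each step scores the class of every neighbour, in the direction of the current phase, with breadth at most $\kappa$ and clique number at most $\omega$.
2. If the search is instead restricted to degree $d$ and clique number $\omega$, the same holds with time $2^{O(d\omega)}n^{O(1)}$. Restricting only the degree gives $2^{O(d^2)}n^{O(1)}$, with an absolute constant as the exponent of $n$.
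3. A search that scores all these neighbours needs $n^{\Omega(\kappa\omega^2)}$ evaluations in the worst case of part 1, for fixed $\kappa\ge2$ and $\omega\ge5$. It needs $2^{\Omega(d\omega)}$ in the worst case of part 2, for $d\ge3$ and $3\le\omega\le d+1$.
4. Let $P$ be faithful to a MAG of breadth at most $\kappa$ and clique number at most $\omega$. Then `Start` followed by `Greedy` takes time $n^{O(\kappa\omega^2)}$. With probability tending to one as $N\to\infty$, it returns the true class, which contains every minimizer of $S$ over all MAGs.

*Proof.* Parts 1 and 2 follow from Lemma 3.1, Theorem 3.5 and Lemma 5.4, because testing nesting and computing $S$ take polynomial time. For the last claim of part 2, take $\omega=d+1$.

Part 3 is Proposition 3.6, with $r=\lfloor(\omega-3)/2\rfloor$ in the first case and $r=\min\{\omega-2,\lfloor d/2\rfloor\}$ in the second.

For part 4, Proposition 5.3 shows that `Start` returns the true class with probability tending to one. By Proposition 4.2, no move then improves the score. ∎

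**Remark.** Theorem 3.5 does not depend on the score. If head size is restricted to $h$, we may keep the original score of Hu and Evans, which costs $n^{h+O(1)}$ and is consistent without composition. The two phases then take time $n^{O(h\omega^2)}$, with no restriction on degree or discriminating paths.

## 6 Conclusion and future work

Greedy search over classes of MAGs is polynomial once clique number and breadth are bounded, and fixed-parameter tractable in the degree alone. The number of discriminating paths plays no part in either bound.

Our consistency guarantee comes from the starting graph; we do not claim it for `Greedy` started at the empty graph. One can run both and keep the better score. We have not carried out experiments, and the conditioning sets may be large, so finite-sample behaviour remains to be studied. It would also be useful to find the best neighbour without scoring all of them, which Proposition 3.6 does not rule out.

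## Appendix: Proof of Lemma 5.2

Put $T=\mathrm{an}(\{u,v\})$ and $Z=Y\setminus\{u,v\}$. Neither $u$ nor $v$ has a proper descendant in $T$.

A *link* between $a,b\in Y$ is a walk with arrowheads at both ends, whose noncolliders are outside $Y$ and whose colliders are in $\mathrm{an}(\{a,b\})$. A link lies within $\mathrm{an}(\{a,b\})$, and its noncolliders connect $a$ to $b$ in the augmented graph of that set. By (F1), distinct linked vertices cannot be separated by a subset of $Y$. So they are adjacent, unless they are $u$ and $v$.

Suppose that a path m-connects $u,v$ given $Z$. It lies in $T$. At each collider outside $Z$, insert a shortest directed path to $Z$ followed by its reverse. These detours avoid $u$ and $v$. We obtain a walk whose colliders are in $Z$ and whose noncolliders are outside $Y$.

Its first edge is $u\leftrightarrow s$ for some $s$, because $u$ has no child in $T$ and a parent would be a noncollider in $Y$. Likewise its last edge is bidirected. As $u,v$ are nonadjacent, the walk has a collider. The first collider is a descendant of $s$, so it is not an ancestor of $u$. Similarly, the last is not an ancestor of $v$.

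Cutting at the colliders gives a sequence $u=a_0,a_1,\dots,a_k=v$, with $k\ge2$, such that:

- the inner terms are in $Z$;
- consecutive terms are linked;
- $a_1\notin\mathrm{an}(u)$ and $a_{k-1}\notin\mathrm{an}(v)$.

Take a shortest sequence with these properties. Its terms are distinct, since a repetition could be cut out.

Suppose that a term $a_t$ is an ancestor of $a_{t-1}$ or $a_{t+1}$. Then $a_t$ is an inner term, and by the third property so is that descendant. Joining the two links at $a_t$ gives a link between $a_{t-1}$ and $a_{t+1}$, so we may delete $a_t$. If the first or last inner term changes, it is replaced by one of its descendants, so the third property persists. This contradicts minimality.

Consecutive terms are therefore adjacent, and neither is an ancestor of the other. So $u\leftrightarrow a_1\leftrightarrow\cdots\leftrightarrow a_{k-1}\leftrightarrow v$ is a path in $G_T$. It is inducing, which contradicts maximality. ∎
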